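# Similarity Functions that are Good for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of learning with similarity functions replaces Mercer's condition by a goodness criterion that depends on the data distribution. A positive semi-definite (PSD) kernel meets this criterion under every distribution, for every target in its Hilbert space. We ask which indefinite similarities offer a comparable guarantee. On a compact path-connected domain containing a disc, we show that a continuous symmetric similarity is good for all continuous targets under all distributions exactly when it is, up to sign, a universal PSD kernel or the hyperbolic analogue of one. If a Gram matrix on $n$ points has two positive and two negative eigenvalues, then there is a noiseless problem on at most $n$ points in which every landmark is uncorrelated with the label. The result is stable: an $L$-Lipschitz similarity on a ball that achieves error $\epsilon$ for all $1$-Lipschitz targets is uniformly within $22L\epsilon$ of a definite kernel plus a rank-one term, in any dimension $d\ge2$. As applications, we show that the sigmoid kernel fails for every choice of its parameters, even with an intercept, and we prove the converse of Micchelli's theorem on the invertibility of radial interpolation matrices.

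## 1 Introduction

This paper sets out to determine how much of Mercer's condition can be given up when the data distribution is not known in advance. Following Balcan and Blum [2], Kar and Jain [1] call a similarity function $K$ *good* for a task if the target is close to a bounded weighted average of the functions $K(\cdot,x')$, with $x'$ drawn from the data distribution. A good similarity can be used by sampling landmarks and fitting a linear predictor. One of their motivations is that there is no evident reason for a useful similarity to be PSD.

The admissibility theorem of [1] shows that PSD kernels fit the model. It has a further feature: its bound on the weights depends only on the accuracy and on the norm of the target, and not on the distribution. Thus the Gaussian kernel is good for every continuous target wherever the data happen to lie. No such statement is made for the indefinite similarities that the model was built for. Universal approximation theorems do not supply one, because they place the centers freely, whereas landmarks must come from the data.

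We classify the continuous symmetric similarities that have this property. Up to sign there are two families. One consists of the universal PSD kernels. The other consists of kernels whose Gram matrices have a single positive eigenvalue; after normalization, these are hyperbolic cosines of distances in hyperbolic space. We show that the second family is admissible at the same rate as the first. Every other continuous symmetric similarity has a problem on which landmarking does no better than predicting zero.

The main step is a statement about matrices. A connected set of symmetric matrices that is closed under relabeling and has no vanishing principal minor cannot contain a matrix with two eigenvalues of each sign. This statement never requires two data points to be close. It therefore yields bad problems with well separated points, and a stability theorem with no dependence on the dimension.

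**Related Work**: Three lines of work are relevant.

a) *Goodness.* Admissibility of PSD kernels is due to [2, 3] for classification and to [1] for regression, ordinal regression and ranking. A relaxed criterion that is more expressive than kernels is given in [4], and [5] studies distribution-dependent and distribution-free embeddings. These works do not ask what goodness under all distributions implies about $K$ itself.

b) *Classes of kernels.* Universal PSD kernels were introduced in [6]. Kreĭn space methods [7] allow any number of eigenvalues of each sign. The sigmoid kernel is known not to be PSD [8], which by itself says nothing about its goodness. Kernels of hyperbolic type are a known class, studied for instance in [9].

c) *Interpolation.* Micchelli [10] gave sufficient conditions for all Gram matrices of a radial function to be invertible. Singular examples are known for particular kernels [11], and Fasshauer [12, Chapter 3] notes that a characterization is lacking. To our knowledge, Theorem 12 is the first. The idea of continuously exchanging points comes from the theorem of Mairhuber and Curtis [13, 14] on fixed bases. There, an exchange flips the sign of a determinant. A Gram determinant is unchanged by an exchange, so a different argument is needed.

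## 2 Problem formulation and Preliminaries

Throughout, $\mathcal X$ is a metric space and $K:\mathcal X\times\mathcal X\to\mathbb R$ is continuous. Symmetry is assumed only where stated. Gram matrices $(K(x_i,x_j))_{i,j}$ are always formed on distinct points. A *problem* is a pair $(\mathcal D,y)$, where $\mathcal D$ is a compactly supported distribution and $y$ is a bounded measurable target. The loss is the absolute loss unless we say otherwise.

**Definition 1** (Goodness [1]). $K$ is an *$(\epsilon,B)$-good similarity* for $(\mathcal D,y)$ if, for some $w:\mathcal X\to[-B,B]$, the predictor
$$T_{\mathcal D}w(x)=\mathbb E_{x'\sim\mathcal D}[w(x')K(x,x')]$$
has expected loss at most $\epsilon$. A PSD kernel is an *$(\epsilon,\gamma)$-good kernel* if some function of norm at most $1/\gamma$ in its reproducing kernel Hilbert space (RKHS) has expected loss at most $\epsilon$.

**Definition 2** (Universal goodness). Let $\mathcal X$ be compact. $K$ is *universally good* if for every continuous $y$ and every $\epsilon>0$ there is a $B$ such that $K$ is $(\epsilon,B)$-good for $(\mathcal D,y)$ for all $\mathcal D$.

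A continuous PSD kernel is *universal* [6] if its RKHS is dense in $C(\mathcal X)$. By admissibility [1, Theorem 6], such kernels are universally good.

### 2.1 Blindness

Definition 2 looks demanding, but it can fail in only one way.

**Definition 3** (Blindness). $K$ is *blind* to a problem with labels in $\{-1,+1\}$ if $\mathbb E_{x\sim\mathcal D}[y(x)K(x,z)]=0$ for $\mathcal D$-almost every $z$.

In that case $\mathbb E[yf]=0$ for every $f=T_{\mathcal D}w$ and for every linear combination $f$ of landmark features. Jensen's inequality then gives $\mathbb E[\ell(yf)]\ge\ell(0)$ for all convex $\ell$. So for the absolute, $\epsilon$-insensitive, squared, hinge and logistic losses, no number of landmarks and no choice of weights improves on the zero predictor.

**Theorem 4.** *On a compact domain, $K$ is universally good if and only if it is blind to no problem.*

### 2.2 Admissibility

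We next describe the indefinite similarities that appear in the classification.

**Definition 5** (Hyperbolic similarity). $K$ is *hyperbolic* if
$$K(x,x')=h(x)h(x')\,(1-P(x,x')),$$
where $h>0$ is continuous and $P$ is a continuous PSD kernel with $P(x,x)<1$ for all $x$. We call the PSD kernel $K_+(x,x')=h(x)h(x')(1+P(x,x'))$ a *companion* of $K$.

The feature map of $P$ takes values in the open unit ball. If this ball is viewed as the Klein model of hyperbolic space, then $K(x,x')/\sqrt{K(x,x)K(x',x')}$ is the hyperbolic cosine of the distance between the images of $x$ and $x'$. An example is $2-\exp(-\|x-x'\|^2)$.

**Theorem 6.** *Let $K$ be hyperbolic on a compact domain, let $\rho=\max_x\sqrt{P(x,x)}$, and fix a problem.*

*(a) If $K_+$ is an $(\epsilon_0,\gamma)$-good kernel for a $1$-Lipschitz loss, then for every $\epsilon_1>0$, $K$ is an $\big(\epsilon_0+\epsilon_1,\ \frac{3}{4(1-\rho)\epsilon_1\gamma^2}\big)$-good similarity for that loss.*

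*(b) If $|y|\le1$ and $K$ is an $(\epsilon,C/\epsilon)$-good similarity for all $\epsilon>0$, then for every integer $J\ge1$, $K_+$ is a $(2^{-J},\gamma)$-good kernel with $1/\gamma=4J\sqrt{C/(1-\rho)}$.*

Part (a) extends the $1/(\epsilon_1\gamma^2)$ rate of [1, 3] to a family of indefinite similarities. Part (b) reverses it up to a factor logarithmic in the accuracy.

## 3 Main results

Call $\mathcal X$ *branching* if it is path-connected and contains a homeomorphic copy of the letter Y. Every path-connected domain containing a disc is branching. This includes all convex sets and connected manifolds of dimension at least two. A set is *$\Delta$-separated* if its points are at distance at least $\Delta$ from each other. All proofs are in the supplementary material.

### 3.1 Classification

**Theorem 7.** *Let $\mathcal X$ be branching and $K$ symmetric. Suppose that the Gram matrix of some $n$ points has at least two positive and at least two negative eigenvalues. Then $K$ is blind to a problem supported on at most $n$ points.*

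*If $\mathcal X$ is the unit ball of $\mathbb R^d$, $d\ge2$, and the given points are $\Delta$-separated with $\Delta\le1$, then the support can be taken to be $\Delta/5$-separated.*

These problems are easy for PSD kernels. A Gaussian kernel narrow enough to make the off-diagonal entries at most $1/(2n)$ fits the labels exactly with norm at most $\sqrt{2n}$.

The failure is also not confined to atomic distributions. Let $K$ be $L$-Lipschitz in each argument, and spread each atom over a ball of radius $s$, with the balls disjoint. Every landmark then has correlation at most $2Ls$ with the label, so weights bounded by $B$ leave a loss of at least $1-2LsB$.

**Theorem 8** (Classification). *Let $\mathcal X$ be compact and branching, and let $K$ be symmetric. Then $K$ is universally good if and only if one of $K$ and $-K$ is*

*(a) a universal PSD kernel, or*

*(b) hyperbolic with a universal companion.*

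*In case (b) the companion can be chosen with $\max|K_+|\le4\max|K|$.*

The hypothesis on the domain cannot be dropped. On $[0,1]$, the similarity $e^{-xx'}$ is universally good, although its Gram matrices have arbitrarily many eigenvalues of each sign (Appendix D). On a domain with two components, one can use a Gaussian kernel on the first, its negative on the second, and zero across.

Without symmetry there are more examples, since adding any continuous antisymmetric function to a universal PSD kernel preserves universal goodness (Appendix B). Still, only two sign patterns are possible.

**Theorem 9.** *Let $\mathcal X$ be branching. Let $K$, not necessarily symmetric, be blind to no finitely supported problem. Then for one of $K$ and $-K$, the Gram determinants of all orders are either all positive or all negative.*

### 3.2 Stability

In practice one needs only smooth targets and a fixed accuracy. This already forces an approximate form of the signature condition.

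**Theorem 10.** *Let $K$ be symmetric and $L$-Lipschitz in each argument on the unit ball of $\mathbb R^d$, $d\ge2$, and let $0<\epsilon\le1/11$. Suppose that for every $1$-Lipschitz target and every finitely supported distribution, $K$ is $(\epsilon,B)$-good for some $B$. Then there are a PSD kernel $P$, a function $\phi$ and a sign $\sigma$ such that*
$$\sup_{x,x'}\big|\sigma K(x,x')-P(x,x')+\phi(x)\phi(x')\big|\le22L\epsilon .$$

The bound depends on neither $d$ nor $B$. Here $P$ and $\phi$ need not be continuous.

## 4 Applications

### 4.1 The sigmoid and Manhattan kernels

These are the two indefinite similarities in the main experiments of [1]. The Manhattan kernel $-\|x-x'\|_1$ fails for a simple reason: it is additive over coordinates, so it is blind to alternating labels on the corners of an axis-parallel rectangle. For the sigmoid kernel the obstruction is its signature.

**Theorem 11.** *Let $K(x,x')=F(\langle x,x'\rangle)$ on a ball centered at the origin of $\mathbb R^d$, $d\ge2$, where $F(t)=\sum_jc_jt^j$ near $0$. Suppose that at least two of $c_1,c_2,\dots$ are positive and at least two are negative. Then $K$ is blind to a finitely supported problem with $\mathbb E[y]=0$. This applies to $\tanh(a\langle x,x'\rangle+r)$ for all $a\neq0$ and all $r$.*

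Since $\mathbb E[y]=0$, adding an intercept to the predictor does not help. The conclusion therefore also covers the ordinal regression model of [1] with two labels and a learned threshold.

### 4.2 Radial similarity functions

For radial similarities, a single target already forces the dichotomy. Let $K(x,x')=\varphi(\|x-x'\|)$. We say that $\varphi$ is *strictly conditionally negative definite* if $\sum_{i,j}\mu_i\mu_jK(x_i,x_j)<0$ for all distinct points and all $\mu\ne0$ with $\sum_i\mu_i=0$.

**Theorem 12.** *Let $K(x,x')=\varphi(\|x-x'\|)$ on $\mathbb R^d$, $d\ge2$, with $\varphi$ continuous.*

*(a) All Gram matrices of order at least two are invertible if and only if one of $\varphi$ and $-\varphi$ is either strictly positive definite, or strictly conditionally negative definite and nonnegative at $0$.*

*(b) Suppose that for one bounded, continuous, nonconstant target $y$, the following holds: for every finitely supported $\mathcal D$ and every $\epsilon>0$, $K$ is $(\epsilon,B)$-good for some $B$. Then the conditions in (a) hold.*

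The "if" direction of (a) is classical [10]. The converse shows that the two standard criteria account for all continuous radial functions whose interpolation matrices are always invertible.

## 5 Conclusion

Under a fixed distribution, a good similarity function may have any signature. If a continuous symmetric similarity is to serve all targets under all distributions on a branching domain, then Mercer's condition can be relaxed by an overall sign and one eigenvalue, and no further. The similarities gained in this way are admissible at the same rate as PSD kernels.

Our lower bounds concern convex losses, which are the ones that landmarking algorithms minimize. The classification is for the predictor of Definition 1, which has no intercept. Theorem 11 allows an intercept for dot-product similarities, but we have not classified universal goodness with an intercept in general.

---

# Supplementary Material

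For compactly supported finite signed measures $\mu,\nu$, write $\mu(f)=\int f\,d\mu$ and let $\|\mu\|$ be the total variation norm. Put
$$K\mu(z)=\int K(x,z)\,d\mu(x),\qquad[\mu,\nu]=\int K\mu\,d\nu,\qquad Q(\mu)=\int|K\mu|\,d|\mu| .$$

Call $\mu\ne0$ a *null measure* if $Q(\mu)=0$. A binary problem is one to which $K$ is blind exactly when $y\mathcal D$ is null. Conversely, every null measure gives such a problem, with $\mathcal D=|\mu|/\|\mu\|$ and $y=d\mu/d|\mu|$. A left null vector of a Gram matrix is a null measure.

If $\mu$ is null, $\|\mu\|=1$ and $\mathcal D=|\mu|$, then $\mu(T_{\mathcal D}w)=0$ for all $w$. Hence, for every target $y$,
$$\mathbb E_{\mathcal D}|T_{\mathcal D}w-y|\ge|\mu(y)| .\tag{1}$$

## Appendix A: Supplementary lemmas

Lemma 13 bounds the loss in terms of $Q$. Lemma 14 lets us permute points continuously, in the manner of [13, 14]. Lemma 15 is the matrix statement behind the main results.

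**Lemma 13** (Duality). *For every problem and every $B$,*
$$\min_{|w|\le B}\mathbb E_{\mathcal D}|T_{\mathcal D}w-y|\le\sup_{\|\mu\|\le1}\{\mu(y)-BQ(\mu)\}.$$

*Proof.* The left side is $\min_{|w|\le B}\max_{|g|\le1}\mathbb E[g\,(y-T_{\mathcal D}w)]$. Both balls are convex and weak-\* compact in $L_\infty(\mathcal D)$, and the objective is affine and continuous in each variable. By the minimax theorem [15], the value equals
$$\max_{|g|\le1}\big\{\mathbb E[gy]-B\,\mathbb E_{z\sim\mathcal D}|K(g\mathcal D)(z)|\big\}.$$
The measure $\mu=g\mathcal D$ satisfies $|\mu|\le\mathcal D$, so the last expectation is at least $Q(\mu)$. ∎

**Lemma 14** (Moving points).

*(a) In a branching space, the set of ordered $n$-tuples of distinct points is path-connected.*

*(b) In the unit ball of $\mathbb R^d$, $d\ge2$, a $\Delta$-separated tuple with $\Delta\le1$ can be joined to each of its permutations through $\Delta/5$-separated tuples.*

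*Proof.* (a) We first move an $n$-set $S$ onto another $n$-set $S'$, ignoring order. Pick $a\in S\setminus S'$ and $b\in S'\setminus S$, and join them by an injective path, which exists in any path-connected metric space. Slide the last point of $S$ on this path to $b$. Then slide the preceding point to the place just vacated, and so on. This replaces $a$ by $b$ without collisions. Repeating it gives $S'$.

We may thus place all the points on one leg of the Y. To exchange two adjacent points, first move all points nearer to the junction onto the second leg. Move the nearer of the two onto the second leg and the other onto the third. Bring the two back in the order in which they left, and then bring back the rest. Adjacent exchanges generate all permutations.

(b) Shrink the tuple towards the origin by a factor of $2$. The closed balls of radius $\Delta/5$ around the new points are disjoint and lie within distance $7/10$ of the origin. To exchange two points, move the first to a point of the unit sphere, move the second to the place of the first, and move the first to the place of the second.

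Each move follows a straight segment, with a detour along the boundary of any ball around a stationary point that the segment meets. These boundaries are path-connected because $d\ge2$. A point waiting on the unit sphere stays at distance at least $3/10$ from all the others. After the required exchanges, undo the shrinking. ∎

Call a nonempty set $\mathcal M$ of real $n\times n$ matrices a *family* if

- it is connected,
- it is closed under simultaneous permutations of rows and columns, and
- no member has a vanishing principal minor.

In a family, the sign of a principal minor depends only on its order $j$. Denote this sign by $\delta_j$, with $\delta_0=+1$. The *word* of the family is $\sigma_1\cdots\sigma_n$, where $\sigma_j=\delta_j\delta_{j-1}$. Its letters are the signs of the pivots in Gaussian elimination. For a symmetric member, Sylvester's law of inertia shows that they count the positive and negative eigenvalues.

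Each of the following operations is continuous and maps a family to a family.

| Operation | Effect on the word |
|---|---|
| $M\mapsto-M$ | negates every letter |
| deleting the last row and column | drops the last letter |
| taking the Schur complement of $M_{11}$ | drops the first letter |
| $M\mapsto M^{-1}$ | reverses the word |

For the last two rows, recall that the principal minor on $S$ equals $\det M_{S\cup\{1\}}/M_{11}$ for the Schur complement, and $\det M_{S^c}/\det M$ for the inverse.

**Lemma 15** (Signs). *Let $\mathcal M$ be a family with word $\sigma_1\cdots\sigma_n$.*

*(a) If $n\ge3$ and $\sigma_1\ne\sigma_2$, then every off-diagonal entry of every member has sign $-\sigma_3$.*

*(b) One of the two signs occurs at most once in the word.*

*Proof.* (a) By deletion and negation, we may assume $n=3$ and $\sigma_1=+$. Dividing $M_{ij}$ by $\sqrt{M_{ii}M_{jj}}$, we may also assume a unit diagonal. Since $\delta_2=-$, we have $M_{ij}M_{ji}>1$ for $i\neq j$. So the off-diagonal entries never vanish. By connectedness and closure under permutations, they all have one sign $\tau$.

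Let $a,b,c>1$ be the three numbers $\sqrt{M_{ij}M_{ji}}$. Put $p=|M_{12}M_{23}M_{31}|$ and $q=|M_{21}M_{32}M_{13}|$. Then $pq=(abc)^2$ and
$$\det M=1-a^2-b^2-c^2+\tau(p+q).$$

If $\tau=-$, then $\det M<0$, so $\sigma_3=\delta_3\delta_2=+$.

Now let $\tau=+$. We claim that in some member the largest of $a,b,c$ is attained at least twice. Otherwise the three relatively open sets on which $a$, $b$ or $c$ is strictly largest would partition $\mathcal M$. All three would be nonempty, by closure under permutations, contradicting connectedness. For such a member, say with $a\le b=c$, the inequality $p+q\ge2abc$ gives
$$\det M\ge1-a^2-2b^2+2ab^2=(a-1)(2b^2-a-1)>0 .$$
Hence $\sigma_3=-$. In both cases $\tau=-\sigma_3$.

(b) Suppose that both signs occur at least twice, and take a shortest block of consecutive letters with this property. The block is itself the word of a family, and after negation it starts with $+$. By minimality, the sign of its first letter occurs exactly twice in it, and so does the sign of its last letter. This leaves three cases.

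*Case 1: the word is $({+},{-},\dots,{-},{+})$ with at least two minus signs.* By (a), all entries of a member $M$ are positive. The word is a palindrome, so all entries of $M^{-1}$ are positive too. This contradicts $MM^{-1}=I$.

For the other two cases, let $s=M_{23}-M_{21}M_{13}/M_{11}$, which is an off-diagonal entry of the Schur complement.

*Case 2: the word is $({+},{-},{+},{-})$.* By (a), the off-diagonal entries of $M$ are negative, so $s<0$. The Schur complements have word $({-},{+},{-})$, so (a) also gives $s>0$.

*Case 3: the word is $({+},{+},{-},{-})$.* The Schur complements have word $({+},{-},{-})$, so $s>0$. The leading $3\times3$ block $A$ has $\det A<0$, and therefore
$$(A^{-1})_{23}=-\frac{M_{11}\,s}{\det A}>0 .$$
But the matrices $A^{-1}$ form a family with word $({-},{+},{+})$, whose off-diagonal entries are negative by (a).

Each case gives a contradiction. ∎

## Appendix B: Blindness and Admissibility

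### B.1 Proof of Theorem 4

Suppose that $\mu$ is null with $\|\mu\|=1$. Choose a continuous $y$ with $\mu(y)\ne0$. By (1), $K$ is not universally good.

Conversely, suppose that universal goodness fails for $y$ and $\epsilon$. By Lemma 13, for each integer $j\geq1$ there is a $\mu_j$ with $\|\mu_j\|\le1$ and
$$\mu_j(y)-jQ(\mu_j)>\epsilon .$$
Then $Q(\mu_j)\to0$. A subsequence converges weak-\* to some $\mu$ with $\mu(y)\ge\epsilon$, so $\mu\ne0$. The functions $K\mu_j$ are equicontinuous, so along this subsequence they converge uniformly to $K\mu$. The measures $(K\mu_j)\mu_j$ therefore converge weak-\* to $(K\mu)\mu$. Their norms are $Q(\mu_j)\to0$, so $Q(\mu)=0$. ∎

### B.2 Proof of Theorem 6

Let $\Phi$ be a feature map of $P$, so that $x\mapsto h(x)(1,\Phi(x))$ is a feature map of $K_+$. Given $\mu$, set
$$\nu=h\mu,\qquad m=\nu(\mathcal X),\qquad v=\int\Phi\,d\nu,\qquad t=\|v\| .$$
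The quadratic form of $K_+$ is then $[\mu,\mu]_+=m^2+t^2$, and
$$Q(\mu)=\int|m-\langle v,\Phi(z)\rangle|\,d|\nu|(z).$$

We bound $Q$ from below in two ways. First, $Q(\mu)\ge-[\mu,\mu]=t^2-m^2$. Second, the integrand is at least $|m|-\rho t$ and $\|\nu\|\ge|m|$, so
$$Q(\mu)\ge|m|(|m|-\rho t)\ge m^2-\tfrac\rho2(m^2+t^2).$$
The first inequality here is trivial when $|m|<\rho t$. Adding the first bound to twice the second gives
$$Q(\mu)\ge\frac{1-\rho}3\,[\mu,\mu]_+ .\tag{2}$$

(a) Let $f$ witness the goodness of $K_+$, and write $u=\sqrt{[\mu,\mu]_+}$. Then $\mu(f)\le u/\gamma$. Lemma 13 with target $f$, together with (2), gives
$$\min_{|w|\le B}\mathbb E|T_{\mathcal D}w-f|\le\sup_{u\ge0}\Big\{\frac u\gamma-\frac{B(1-\rho)}3u^2\Big\}=\frac3{4(1-\rho)B\gamma^2}.$$
For the stated $B$ this equals $\epsilon_1$. The claim follows because the loss is $1$-Lipschitz.

(b) For $\mu=w\mathcal D$, the function $T_{\mathcal D}w$ is represented in the feature space of $K_+$ by $(m,-v)$. So by (2), its RKHS norm satisfies
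$$\|T_{\mathcal D}w\|_+^2\le\frac3{1-\rho}\,\|w\|_\infty\,\mathbb E|T_{\mathcal D}w| .$$
Let $w_0=0$. For $j\ge1$, let $w_j$ have loss at most $2^{-j}$ and $|w_j|\le C2^j$. Apply the last inequality to $w_{j+1}-w_j$. Its supremum norm is at most $3C2^j$, and its predictor has $L_1(\mathcal D)$ norm at most $\frac32 2^{-j}$. Each increment therefore has RKHS norm at most $4\sqrt{C/(1-\rho)}$. Summing over $0\le j<J$ proves the claim. ∎

We also record the PSD counterpart of (2). If the symmetric part of $K$ is a universal PSD kernel, then
$$Q(\mu)\ge[\mu,\mu]>0\quad\text{for all }\mu\ne0.\tag{3}$$
Indeed, $[\mu,\mu]$ depends only on the symmetric part, and if it vanishes then $\mu$ annihilates a dense RKHS. By Theorem 4, every such $K$ is universally good.

## Appendix C: Classification and Stability

### C.1 Proof of Theorem 7

Let $\mathcal C$ be the set of all ordered $n$-tuples of distinct points. For the second statement, let $\mathcal C$ instead be the path component of the given tuple among the $\Delta/5$-separated tuples. By Lemma 14, in both cases $\mathcal C$ is connected and closed under permutations.

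If no Gram matrix of a tuple in $\mathcal C$ had a vanishing principal minor, these matrices would form a family. Its word would contain each sign at least twice, contrary to Lemma 15(b). So some subset of a tuple in $\mathcal C$ has a singular Gram matrix, and a null vector gives the required problem. ∎

### C.2 Proof of Theorem 9

All Gram matrices are invertible, so by Lemma 14(a) those of order $n$ form a family for each $n$. The words of these families are prefixes of one infinite word $\sigma_1\sigma_2\cdots$. By Lemma 15(b), all its letters agree with at most one exception. We show that an exception can only be the first letter.

Suppose that it is $\sigma_{j+2}$ with $j\ge0$, so that $\sigma_{j+1}=\sigma_{j+3}\ne\sigma_{j+2}$. Fix a set $S$ of $j$ points and consider the continuous function
$$K^S(x,x')=K(x,x')-K(x,S)K(S,S)^{-1}K(S,x'),$$
with $K^S=K$ if $j=0$. Its Gram matrices on three points outside $S$ belong to the family obtained from the Gram matrices of order $j+3$ by taking $j$ Schur complements. That family has word $\sigma_{j+1}\sigma_{j+2}\sigma_{j+3}$.

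Thus $K^S(x,x)$ has sign $\sigma_{j+1}$ for $x\notin S$. By Lemma 15(a), $K^S(x,x')$ has the opposite sign for all $x'\notin S\cup\{x\}$. Since $\mathcal X$ has no isolated points, letting $x'\to x$ gives a contradiction.

After replacing $K$ by $-K$ if necessary, we have $\sigma_j=+$ for all $j\ge2$. All Gram determinants then have sign $\sigma_1$. ∎

### C.3 Proof of Theorem 8

*Sufficiency.* Goodness is unaffected by the sign of $K$. In case (a), there is no null measure by (3). In case (b), there is none by (2) and the universality of $K_+$. Now apply Theorem 4.

*Necessity.* By Theorem 4 and Section C.2, the word of $K$ or $-K$ is $({+},{+},{+},\dots)$ or $({+},{-},{-},\dots)$. We may assume that it is the word of $K$.

In the first case $K$ is PSD. If it were not universal, some $\mu\ne0$ would annihilate its RKHS. Then $K\mu\equiv0$, and $\mu$ would be null.

In the second case $K>0$ everywhere by Lemma 15(a), and every Gram matrix has exactly one positive eigenvalue. Hence finitely supported measures satisfy
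$$[\mu,\mu]\,[\nu,\nu]\le[\mu,\nu]^2\qquad\text{whenever }[\nu,\nu]>0,\tag{4}$$
since otherwise the form would be positive definite on a two-dimensional space.

Let $\kappa=\max K=K(a,b)$, and let $\nu$ be the sum of unit masses at $a$ and $b$. Define
$$h=\frac{K\nu}{\sqrt{[\nu,\nu]}},\qquad P(x,x')=1-\frac{K(x,x')}{h(x)h(x')} .$$
Then $h>0$ and $P(x,x)<1$. Inequality (4) says that $h(x)h(x')-K(x,x')$ is PSD, so $P$ is PSD and $K$ is hyperbolic. Since $K\nu\le2\kappa$ and $[\nu,\nu]\ge2\kappa$, we have $h^2\le2\kappa$, and so $|K_+|\le4\kappa$.

Finally, suppose that $\mu\neq0$ annihilates the RKHS of $K_+$. Then $m=0$ and $v=0$ in the notation of Section B.2, so $\mu$ is null, which is impossible. Thus $K_+$ is universal. ∎

### C.4 Proof of Theorem 10

Let $\Delta=11\epsilon$ and let $N$ be a maximal $\Delta$-separated subset of the ball. Suppose that the Gram matrix of $N$ has at least two eigenvalues of each sign. By Theorem 7, $K$ is blind to a problem $(\mathcal D,y)$ whose support is $2.2\epsilon$-separated. The function $1.1\epsilon\,y$ is $1$-Lipschitz on this support, so it extends to a $1$-Lipschitz target on the ball. By (1), every predictor has loss at least $1.1\epsilon$ for this target, contrary to the hypothesis.

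So for some sign $\sigma$, the Gram matrix of $\sigma K$ on $N$ has at most one negative eigenvalue. Write it as $P_N-\phi_N\phi_N^\top$ with $P_N$ PSD. Let $\pi$ map each point to a nearest point of $N$, and set
$$P(x,x')=P_N(\pi x,\pi x'),\qquad\phi(x)=\phi_N(\pi x).$$
By maximality, $\|x-\pi x\|\le\Delta$. The error is therefore $|K(x,x')-K(\pi x,\pi x')|\le2L\Delta=22L\epsilon$. ∎

## Appendix D: Dot-product similarity functions

Let $G(t)=\sum_jg_jt^j$ near $0$, and consider the kernel $G(tt')$ on the line. Let $\mu_j$ be the $j$-th divided difference at the points $0,\eta,\dots,j\eta$, viewed as a signed measure. As $\eta\to0$,
$$[\mu_i,\mu_j]\to\frac{\partial_t^i\partial_{t'}^jG(tt')}{i!\,j!}\bigg|_{t=t'=0}=\begin{cases}g_j&i=j,\\0&i\ne j.\end{cases}\tag{5}$$
So if $k$ of the coefficients are positive and $k$ are negative, there are Gram matrices on points arbitrarily near $0$ with at least $k$ eigenvalues of each sign.

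### D.1 The interval

By (5), the Gram matrices of $K(x,x')=e^{-xx'}$ on $[0,1]$ have arbitrarily many eigenvalues of each sign.

Suppose that $\mu$ is null. The entire function $K\mu$ then vanishes on the support of $\mu$. If the support is infinite, then $K\mu\equiv0$, so all moments of $\mu$ vanish and $\mu=0$. If the support has $n$ points, then $K\mu$ is a nontrivial combination of $n$ real exponentials. By Rolle's theorem it has at most $n-1$ real zeros. Both cases are impossible, so $K$ is universally good by Theorem 4.

### D.2 Proof of Theorem 11

By restricting to a plane through the origin, we may assume $d=2$. Write $\bar x=(x_1,-x_2)$. On the half-disc $x_2>0$, which is branching, define the continuous symmetric function
$$K^o(x,x')=K(x,x')-K(\bar x,x')=F(x_1x_1'+x_2x_2')-F(x_1x_1'-x_2x_2').$$
As $s\to0$,
$$\frac{K^o((t,s),(t',s))}{2s^2}\to F'(tt').$$
The function $F'$ has at least two Taylor coefficients of each sign. By (5), for small $s$ some Gram matrix of $K^o$ has at least two eigenvalues of each sign. Theorem 7 then gives a finitely supported null measure $\mu$ for $K^o$.

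Let $\bar\mu$ be its reflection and put $\nu=\mu-\bar\mu$. The two supports are disjoint, so $\nu\ne0$, and $\nu$ has total mass zero. The function $K\nu$ is odd under the reflection and equals $K^o\mu$ on the half-disc. It therefore vanishes on the support of $\nu$. So $\nu$ is null for $K$, and the associated problem has $\mathbb E[y]=0$.

For the sigmoid we use Pringsheim's theorem: a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$. The series of $\tanh(at+r)$ has finite radius of convergence, and the function has no real singularity. So its coefficients are neither eventually nonnegative nor eventually nonpositive, and each sign occurs infinitely often. ∎

## Appendix E: Radial similarity functions

### E.1 Proof of Theorem 12(a)

**Part 1: Sufficiency** [10]. The strictly positive definite case is clear. In the other case, a Gram matrix of order $n\ge2$ has at least $n-1$ negative eigenvalues and nonnegative trace, so its remaining eigenvalue is positive.

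**Part 2: Necessity.** We first determine the signature.

Suppose that $\varphi(0)\ne0$. Then Gram matrices of all orders are invertible, and Section C.2 applies. Up to sign, either $K$ is strictly positive definite and we are done, or its word is $({+},{-},{-},\dots)$ and $K>0$.

Suppose that $\varphi(0)=0$. Invertibility at order two shows that $\varphi$ has no zero in $(0,\infty)$, so we may assume that it is positive there. Given a tuple of $n\ge3$ points, join it by paths to all its permutations using Lemma 14(a). These paths and their images under permutations form a compact, connected, permutation-invariant set of tuples. Let $G$ range over their Gram matrices.

By compactness, the matrices $G+\eta I$ form a family for all small $\eta>0$. Its word begins $({+},{-})$ and its off-diagonal entries are positive, so $\sigma_3=-$ by Lemma 15(a). By Lemma 15(b), the word is $({+},{-},\dots,{-})$. Letting $\eta\to0$ shows that $G$ has exactly one positive eigenvalue.

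In the cases that remain, then, $\varphi\ge0$, $\varphi$ is positive on $(0,\infty)$, and (4) holds. By approximation, (4) extends to compactly supported measures. We now show that $\varphi$ is strictly conditionally negative definite.

*Growth.* Let $\nu$ be uniform on a circle. Then $[\nu,\nu]>0$ and $K\nu$ is constant on the circle. So (4) gives $[\mu,\mu]\le0$ for every $\mu$ of total mass zero on that circle. Take masses $1,-2,1$ at three points with consecutive distances $t$, and let the radius tend to infinity. This gives
$$6\varphi(0)-8\varphi(t)+2\varphi(2t)\le0 .$$
Thus $\varphi(2t)\le4\varphi(t)$, and so $\varphi(t)=O(1+t^2)$. By truncation, (4) now also holds when $\nu$ is a Gaussian measure.

*Conditional definiteness.* Let $\nu_R$ be the Gaussian measure $N(0,R^2I)$, with density $g_R$. For $R\ge1$,
$$0<m_R:=[\nu_R,\nu_R]=\int\varphi(\|z\|)\,g_{\sqrt2R}(z)\,dz=O(R^2).$$
For $\|x\|\le R$ and all $z$, we have
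$$\|\nabla^2g_R(z-x)\|\le C_dR^{-2}g_{\sqrt2R}(z),$$
as one checks at $R=1$ and then rescales. Since $\varphi\ge0$, the Hessian of $K\nu_R$ has norm at most $C_dm_R/R^2$ on the ball of radius $R$. Moreover, $K\nu_R$ is even, so its gradient vanishes at the origin.

Fix a finitely supported $\mu$ of total mass zero. For large $R$, Taylor's formula gives $|[\mu,\nu_R]|\le C_\mu m_R/R^2$. By (4),
$$[\mu,\mu]\le C_\mu^2\,m_R/R^4\longrightarrow0\qquad(R\to\infty).$$
Hence $[\mu,\mu]\le0$.

*Strictness.* Suppose that $[\mu,\mu]=0$ for such a $\mu\ne0$. By the Cauchy–Schwarz inequality for semi-definite forms, $\mu$ is orthogonal to every finitely supported measure of total mass zero. So $K\mu$ is constant. Subtracting a distant translate of $\mu$ gives a nonzero measure $\mu'$, supported on at least four points, with $K\mu'\equiv0$. This contradicts invertibility. ∎

### E.2 Proof of Theorem 12(b)

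Suppose that some Gram matrix is singular. Then there is a null measure with nonzero masses $\mu_j$ at finitely many points $x_j$. All its images under rigid motions are null too. By (1) and the hypothesis,
$$\sum_j\mu_j\,y(Ux_j+v)=0\qquad\text{for all }U\in O(d),\ v\in\mathbb R^d .$$
Taking Fourier transforms in $v$, the tempered distribution $\hat y$ satisfies $m(U^\top\xi)\,\hat y=0$ for all $U$, where
$$m(\xi)=\sum_j\mu_je^{i\langle x_j,\xi\rangle}.$$

We claim that $m$ does not vanish identically on any sphere $\|\xi\|=r>0$. Choose orthonormal vectors $u,u'$ such that the numbers $\langle x_j,u'\rangle$ are distinct, and consider the entire function
$$\theta\mapsto m(r\cos\theta\,u+r\sin\theta\,u').$$
At $\theta=i\tau$, its $j$-th term has modulus $|\mu_j|\exp(-r\sinh\tau\,\langle x_j,u'\rangle)$. As $\tau\to\infty$, one term dominates the rest. So the function is not identically zero, and therefore it is nonzero at some real $\theta$. This proves the claim.

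It follows that $\hat y$ is supported at the origin, so $y$ is a polynomial. Being bounded, $y$ is constant, which contradicts the hypothesis. Hence all Gram matrices are invertible. ∎
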